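\documentclass[preprint,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\MdOMKD}{\ensuremath{\mathsf{MdOMKD}}}
\newcommand{\strip}{\operatorname{strip}}
\newcommand{\band}{\operatorname{band}}
\newcommand{\sproofof}[1]{\medskip\noindent\textit{Proof of~#1.}}

\begin{document}
\begin{frontmatter}

\title{Online Multi-dimensional Resource Allocation with Departures beyond Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the online multi-dimensional multiple knapsack problem with departures and advance reservations. Let $R$ be the product of the known fluctuation ratios of value densities, demands and durations. A competitive ratio of $O(\log R)$ is known when each weight is at most a fraction of order $1/\log R$ of the capacity. We ask what happens for larger weights, allowing randomization against an oblivious adversary and assuming that each request uses at most a fixed number $m\ge2$ of the dimensions.

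If a request holds all its dimensions during one interval, we show that the optimal ratio for arbitrary weights is $(\log R)^{2-1/(m-1)}$, up to factors polynomial in $\log\log R$. For weights up to a fraction $\epsilon\in[1/\log R,1]$ of the capacity it is $\log R\cdot(\epsilon\log R)^{1-1/(m-1)}$, up to such factors. For $m\ge3$ it is $\omega(\log R)$ whenever $\epsilon\log R\to\infty$, so the order of the small-weight assumption cannot be relaxed. If each dimension has its own interval, we place the exponent for arbitrary weights between $2-1/m$ and $2-1/(m+2)$. In that variant a single knapsack with two unit-capacity dimensions already has a superlogarithmic ratio. Both of our algorithms round the same online primal-dual solution.
\end{abstract}

\begin{keyword}
Online Knapsack Problems \sep Primal-Dual Algorithms \sep Online Rounding \sep Competitive Ratio
\end{keyword}
\end{frontmatter}

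\section{Introduction}

A provider of reusable resources, such as processors or network links, has to answer each booking before it sees the next one. A booking typically needs a few resources for a limited period, which may lie well in the future. The provider wants to collect as much reward as possible without overbooking any resource at any time.

The online knapsack problem is the simplest model of this task. It has been extended to several knapsacks, to vectors of weights, and to items that depart. The Multi-dimensional Online Multiple Knapsack with Departures problem (\MdOMKD) combines all three. The results for these models have a common form: the competitive ratio is logarithmic in the product $R$ of the fluctuation ratios of the input, \emph{provided} that no request takes more than a fraction of order $1/\log R$ of a capacity \cite{AEG,AAP,Sun}. This proviso excludes any request for a whole machine or a whole link. One might hope that it only serves to keep the algorithms deterministic, and that randomized rounding removes it when each request uses few resources.

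In this paper we show that this hope fails, and we measure by how much. Suppose that requests can be booked in advance and that each uses at most $m$ dimensions, where $m\ge2$ is fixed. If a request holds its dimensions during a common interval, then the optimal randomized ratio for arbitrary weights is $(\log R)^{2-1/(m-1)+o(1)}$. The exponent is $1$ for two dimensions per request, $3/2$ for three and $5/3$ for four. Up to factors polynomial in $\log\log R$, we also determine the whole trade-off between the largest weight and the ratio. For the more general model of Amidu, Elbassioni and Gabor~\cite{AEG}, in which each dimension has its own interval, we prove that the exponent is strictly larger and still smaller than $2$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and our results. Section~\ref{sec:pd} presents the primal-dual stage shared by our algorithms. Sections~\ref{sec:common} and~\ref{sec:separate} prove the upper and lower bounds for the common-interval and separate-interval variants.

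\section{Related work}\label{sec:related}

For items of infinitesimal size, \cite{CZL} gives a threshold algorithm with the optimal logarithmic ratio for online knapsack, and \cite{Yang} treats the multi-dimensional problem. Exponential prices for requests with durations go back to \cite{AAP}, which already restricts demands to an inverse logarithmic fraction of the capacities. Under a restriction of this kind, \cite{Sun} obtains order-optimal logarithmic ratios for multiple knapsacks with departures. The primal-dual algorithms of \cite{AEG} give comparable ratios. That paper also introduces the demand fluctuation parameter and the dimension-dependent intervals used here. For large capacities and no advance booking, \cite{EFKN} determines the leading constant.

Less is known for large weights. For requests that start on arrival and rewards proportional to durations, \cite{LT} gives a nearly logarithmic randomized algorithm for one unit of a resource. An order-optimal algorithm for any number of units is given in \cite{NSBT}. The standard general tool is the classify-and-randomly-select method of \cite{ABFR}, which loses one logarithmic factor for each varying parameter. Some bound on the number of resources per request is needed, since unit-capacity routing in general networks has polynomial lower bounds~\cite{BFL}. Online selection of unweighted requests consisting of several intervals is studied in \cite{BHS}.

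Our proofs use several existing ideas. The price update builds on \cite{AEG,AAP,BN}, and a deterministic filter followed by a random selection appears in \cite{LMPR}. Lemma~\ref{lem:light} is the standard tail bound for partly dependent variables~\cite{Janson}. The counting in Lemma~\ref{lem:strip} is modelled on C\'ordoba's argument for the Kakeya maximal function~\cite{Cordoba}. Lemma~\ref{lem:labels} is an online substitute for heavy-path decomposition~\cite{ST}, and it uses the folklore trick of two shifted dyadic grids. The lower bounds contain two familiar gadgets: random halving of a set of machines, as in \cite{ANR}, and randomly nested intervals, in the spirit of \cite{ABFR,BHS}. Each gadget alone gives only a logarithmic bound.

\section{The Online Multi-dimensional Resource Allocation Problem with Departures}\label{sec:model}

\subsection{The Basic Model}

We follow the model of \cite{AEG}. There is a set $K$ of knapsacks. Knapsack $k$ has its own set $M_k$ of dimensions, and dimension $e$ has capacity $C_e$ in every time slot. Requests arrive one at a time. For each knapsack $k$ that it can use, request $n$ specifies a reward $v_{nk}>0$ and a nonempty set $M_{nk}\subseteq M_k$. For each $e\in M_{nk}$ it specifies a weight $w_{ne}>0$ and an interval $T_{ne}$ of $d_{ne}$ slots. The intervals may start at any time after the arrival.

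The algorithm must at once and irrevocably reject the request or assign it to a knapsack. The total weight in dimension $e$ may not exceed $C_e$ in any slot. A randomized algorithm is $c$-competitive if, on every fixed input, its expected reward is at least $\OPT/c$, where $\OPT$ is the offline optimum.

\subsection{Variants}

In the \emph{common-interval} variant, $T_{ne}$ is the same for all $e\in M_{nk}$. This is the case for a job that needs several resources simultaneously. In the \emph{separate-interval} variant, which is \MdOMKD\ as defined in \cite{AEG}, the intervals are unrelated.

\subsection{Supplementary Notations and Assumptions}

Define the value density and the demand fluctuation by
\[
\rho_{nk}=\frac{v_{nk}}{\sum_{e\in M_{nk}}w_{ne}d_{ne}},\qquad
\xi_{nk}=\frac{\sum_{e\in M_{nk}}w_{ne}}{\min_{e\in M_{nk}}w_{ne}} .
\]
The algorithm knows the bounds in the following assumptions.

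\textbf{(A1)} $\rho_{nk}\in[\rho_k^{\min},\rho_k^{\max}]$ and $\xi_{nk}\le\xi_k^{\max}$.

\textbf{(A2)} $d_{ne}\in[d_k^{\min},d_k^{\max}]$ for $e\in M_{nk}$, where $d_k^{\min}$ is a positive integer.

\textbf{(A3)} $w_{ne}\le\epsilon C_e$. For $\epsilon=1$ this is no restriction.

\textbf{(A4)} $|M_{nk}|\le m$. The number $|M_k|$ of dimensions is unrestricted.

\medskip
Let $R$ be a known number such that
\[
\frac{\rho_k^{\max}}{\rho_k^{\min}}\cdot\xi_k^{\max}\cdot\frac{d_k^{\max}}{d_k^{\min}}\le R\quad\text{for all }k,
\]
and put $L=\log R$, where $\log$ has base $2$. By (A1) and (A2),
\begin{equation}\label{eq:range}
\rho_k^{\min}d_k^{\min}\le v_{nk}/w_{ne}\le R\,\rho_k^{\min}d_k^{\min}\qquad(e\in M_{nk}).
\end{equation}
Throughout, $m\ge2$ is fixed, $L$ exceeds a constant depending on $m$, and $1/L\le\epsilon\le1$. Hidden constants depend only on $m$.

\subsection{Our Results and Comparison with Existing Work}

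We bound the best ratio that randomized algorithms can guarantee under (A1)--(A4).
\begin{itemize}
\item For the common-interval variant it lies between
\[
\Omega\!\left(\frac{L\,(\epsilon L)^{1-\frac1{m-1}}}{\log(1+\epsilon L)}\right)
\quad\text{and}\quad
O\!\left(L\,(\epsilon L)^{1-\frac1{m-1}}(\log L)^{m+1}\right)
\]
(Theorems~\ref{thm:comup} and~\ref{thm:comlow}).
\item For the separate-interval variant it lies between
\[
\Omega\!\left(\frac{L\,(\epsilon L)^{1-\frac1m}}{\log L}\right)
\quad\text{and}\quad
O\!\left(L\,(\epsilon L)^{1-\frac1{m+2}}(\log L)^{3m+2}\right)
\]
(Theorems~\ref{thm:sepup} and~\ref{thm:seplow}). The lower bound needs only one knapsack with $m$ dimensions and unit weights. We do not close the gap between these two exponents.
\end{itemize}

Theorem~6.1 of \cite{AEG} gives a deterministic ratio of $O(L)$ for both variants when $\epsilon\le1/(3L)$. For $m\ge3$, our first lower bound is $\omega(L)$ whenever $\epsilon L\to\infty$. Hence $1/L$ is exactly the order of the largest weights that allow a logarithmic ratio, even with randomization.

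For $\epsilon=1$, the best earlier lower bound we know of for fixed $m$ is $\Omega(L)$. Classifying by reward and by durations as in \cite{ABFR} already loses a factor $L^2$ in the first variant and $L^{m+1}$ in the second. Both of our lower bounds use advance reservations, and we do not claim them for requests that start on arrival.

\section{The Primal-Dual Stage}\label{sec:pd}

\subsection{The Offline Problem and High-level Idea}

For knapsack $k$, divide time into \emph{cells} of $d_k^{\min}$ consecutive slots, indexed by $\ZZ$. Let $I_{ne}$ be the interval of cells that meet $T_{ne}$, and call its first cell $t_{ne}$ its \emph{anchor}. Then $|I_{ne}|\le D:=\lceil R\rceil+1$. An interval $T_{ne}$ that meets a cell contains the first or the last slot of that cell. So in a feasible solution the requests meeting a cell have total weight at most $2C_e$, and the following program is a relaxation:
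\begin{align*}
(\mathrm P)\quad\max_{x\ge0}\ &\sum_{n,k}v_{nk}x_{nk}\\
\text{s.t. }&\sum_kx_{nk}\le1\quad\forall n,\qquad
\sum_{n:\,t\in I_{ne}}\frac{w_{ne}}{C_e}x_{nk}\le2\quad\forall k,\ e\in M_k,\ t .
\end{align*}
Writing $y_e(I)=\sum_{t\in I}y_{et}$, its dual is
\begin{align*}
(\mathrm D)\quad\min_{u,y\ge0}\ &\sum_nu_n+2\sum_{e,t}y_{et}\\
\text{s.t. }&u_n+\sum_{e\in M_{nk}}\frac{w_{ne}}{C_e}\,y_e(I_{ne})\ge v_{nk}\quad\forall n,k .
\end{align*}
We first compute, deterministically and online, a set of \emph{candidates} with total reward $\Omega(\OPT)$. The candidates may violate the capacities, but the prices limit the ways in which they overlap. The rounding rules of Sections~\ref{sec:common} and~\ref{sec:separate} exploit these limits.

\subsection{Online Algorithm}

Let $B$ be the largest power of $2$ with $B\le1/\epsilon$, and let $P=L/B$. Thus $B\le L$ and $\epsilon L\le P<2\epsilon L$. Put $i_0=\lceil5\log L\rceil$. We divide the weights of each dimension $e$ into $O(\log L)$ classes, and give each class its own virtual \emph{machines}.
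\begin{itemize}
\item For $\log B\le i<i_0$, class $i$ consists of the weights with $2^{-i-1}<w_{ne}/C_e\le2^{-i}$. It has $2^i/B$ \emph{heavy} machines, on which a request has \emph{size} $a_{ne}=1/B$.
\item The remaining weights form a class with one \emph{light} machine, on which a request has size $a_{ne}=w_{ne}/C_e\le L^{-5}$.
\end{itemize}
The \emph{load} of a set of requests at a cell of a machine is the total size of those members that are on the machine and contain the cell.

Each machine $\mu$ has a price $p_{\mu t}$ for every cell $t$, and $p_\mu(I)=\sum_{t\in I}p_{\mu t}$. Besides a multiplicative update, a candidate deposits its reward at its anchor and spreads a second copy around the anchor. The spreading uses the kernel
\[
\varphi(t)=\frac1{Z(1+|t|)}\ \text{ for }|t|<8D,\qquad\varphi(t)=0\ \text{ otherwise},
\]
where $Z=\Theta(L)$ is chosen so that $\sum_t\varphi(t)=1$.

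\begin{algorithm}[H]
\caption{Primal-Dual Choice of Candidates}\label{alg:pd}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, $p\gets0$, $u\gets0$
\For{each request $n$}
\State For each $k$ and $e\in M_{nk}$, let $\mu(e)$ minimize $p_\mu(I_{ne})$ among the machines of $e$ for the class of $w_{ne}$
\State $k^*\gets\arg\max_k r_k$, where $r_k=v_{nk}-\sum_{e\in M_{nk}}a_{ne}\,p_{\mu(e)}(I_{ne})$
\If{$r_{k^*}>0$}
\State Add $n$ to $S$, with knapsack $k^*$ and machines $\mu(e)$, $e\in M_{nk^*}$
\State $u_n\gets r_{k^*}$, \ $v_n\gets v_{nk^*}$
\For{each $e\in M_{nk^*}$}
\State Multiply $p_{\mu(e)t}$ by $1+a_{ne}$ for all $t\in I_{ne}$
\State Add $v_n\big(\mathbf 1[t=t_{ne}]+\varphi(t-t_{ne})\big)$ to $p_{\mu(e)t}$ for all $t$
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The members of $S$ are the candidates. Let $m_n\le m$ be the number of heavy machines of candidate $n$. When one machine is under discussion, we write $p$, $I_n$, $t_n$ and $a_n$. A \emph{rounding rule} is an online randomized rule that \emph{retains} some candidates, so that their load is always at most $1$ at every cell of every machine.

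\begin{theorem}\label{thm:pd}
A rounding rule that retains every candidate with probability at least $\pi_0$ yields a feasible online algorithm with competitive ratio $O((\log L)^m/\pi_0)$.
\end{theorem}

The theorem rests on the first of the following lemmas. The other two are needed to design rounding rules.

\begin{lemma}\label{lem:dual}
$\OPT\le4(2m+1)\sum_{n\in S}v_n$.
\end{lemma}

\begin{lemma}\label{lem:price}
The candidates on any one machine have the following properties.

(a) Their ratios $v_n/a_n$ differ by a factor of at most $2R$.

(b) Just before $n$ is added, $p(I_n)<v_n/a_n$. In particular, the earlier candidates anchored in $I_n$ have total reward less than $v_n/a_n$.

(c) Suppose the machine is heavy, $V\ge y>0$, and at some moment a set $E$ of cells has $p(E)\ge y$. Then at most $1+B\log(BV/y)$ later candidates contain $E$ and have reward at most $V$.

(d) Their load at every cell is at most $3L$.
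\end{lemma}

Both of our rounding rules first \emph{select} candidates at random and then retain those selected ones that pass some tests. A selected candidate passes the \emph{light test} if, at each of its cells on each of its light machines, the candidates selected so far, including itself, have load at most $1$.

\begin{lemma}\label{lem:light}
Suppose that the selection of each candidate has probability at most $1/(24L)$ and is determined by at most $m+1$ variables from an independent family, one of which is its own coin. Suppose that each variable is read by at most $3L^2$ of the candidates containing any given cell of any given light machine. Then each candidate, conditioned on being selected, fails the light test with probability at most $1/8$.
\end{lemma}

\sproofof{Lemma~\ref{lem:dual}}
Let $y_{et}$ be twice the sum of the final prices of cell $t$ over all machines of dimension $e$. Prices never decrease. For a weight of class $i$, the cheapest machine costs no more than the average one, so on the arrival of $n$,
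\[
a_{ne}\,p_{\mu(e)}(I_{ne})\le\frac1B\cdot\frac B{2^i}\cdot\frac{y_e(I_{ne})}2\le\frac{w_{ne}}{C_e}\,y_e(I_{ne}).
\]
The same final bound is immediate for a light machine. Since $u_n\ge r_k$ for all $k$, the pair $(u,y)$ is feasible for $(\mathrm D)$. Its objective value is at most $4(\sum u_n+\sum p_{\mu t})$. When $n$ is added, $u_n$ and the multiplications together raise $\sum u_n+\sum p_{\mu t}$ by exactly $v_n$. The additions raise it by at most $2mv_n$. Weak duality gives the claim. \qed

\sproofof{Lemma~\ref{lem:price}}
(a) follows from \eqref{eq:range}, because $w_{ne}/a_{ne}$ varies by a factor of at most $2$ on a machine.

(b) follows from $r_{k^*}>0$ and the deposits at the anchors.

(c) Just before the $i$th such candidate is added, $p(E)\ge y(1+1/B)^{i-1}\ge y\,2^{(i-1)/B}$. By (b), this is less than $BV$.

(d) Let $\nu$ be the smallest ratio $v_x/a_x$ on the machine. A candidate $x$ containing $t$ multiplies $p_t$ by $1+a_x$ and then adds at least $v_x/(ZD)\ge a_x\nu/(ZD)$. So it multiplies $p_t+\nu/(ZD)$ by at least $1+a_x\ge2^{a_x}$. Before the last such candidate, $p_t<2R\nu$ by (a) and (b). The load is therefore at most $1+\log(1+2RZD)\le3L$. \qed

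\sproofof{Lemma~\ref{lem:light}}
Fix a candidate $n$ and one of its cells on a light machine, and consider the candidates containing this cell. Condition on the values of the variables read by $n$. At most $3(m+1)L^2$ of the candidates, including $n$, read one of these variables. Their total size is at most $1/2$.

The selection indicators $\sigma_x$ of the others are unaffected by the conditioning. Greedy colouring divides them into $\chi\le L^3$ sets, within each of which they read disjoint variables and are therefore independent. Let $X=\sum_xa_x\sigma_x$ and $\theta=L^2$, so that $\theta\chi a_x\le1$. We use H\"older's inequality over the $\chi$ sets, the bound $\exp(z)-1\le2z$ on $[0,1]$, and Lemma~\ref{lem:price}(d):
\[
\E\exp(\theta X)\le\prod_x\big(\E\exp(\theta\chi a_x\sigma_x)\big)^{1/\chi}
\le\exp\Big(\frac{2\theta}{24L}\sum_xa_x\Big)\le\exp(\theta/4).
\]
Hence $\Pr[X>1/2]\le\exp(-L^2/4)$. A union bound over the at most $mD$ cells of $n$ completes the proof. \qed

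\sproofof{Theorem~\ref{thm:pd}}
Independently of the rule, draw one weight class uniformly at random for each dimension. Assign a retained candidate to its knapsack if all its weights lie in the drawn classes, and reject all other requests. If dimension $e$ draws class $i$, then at most $(2^i/B)\cdot B$ assigned requests meet any cell, each with weight at most $2^{-i}C_e$. If it draws the light class, the load bound gives the capacity constraint directly. Each candidate is assigned with probability $\Omega(\pi_0/(\log L)^m)$, and Lemma~\ref{lem:dual} applies. \qed

\section{The Common-Interval Variant}\label{sec:common}

The exponent has a simple explanation when $\epsilon=1$. One light dimension can force the algorithm to turn down all but a $1/L$ fraction of the requests at each of about $L$ reward scales. On the other $m-1$ dimensions, short cheap requests block long valuable ones, so different scales exclude one another. If the algorithm shares out the dimensions among $s$ scales, a request finds these $m-1$ dimensions reserved for its own scale with probability $s^{-(m-1)}$. This causes no further loss while $s^{m-1}\le L$. Thus about $L^{1/(m-1)}$ of the $L$ scales can be served, each at rate $1/L$.

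\subsection{Online Algorithm}

Here a candidate $n$ has the same interval $I_n$ on all its machines. For a slope $\alpha\in[1,2]$, define
\[
\strip(n)=\big\lfloor\log|I_n|+\alpha\log v_n\big\rfloor,\qquad
\band(n)=\lfloor\strip(n)/B\rfloor .
\]
Let $Q=\lceil5P\rceil$ and $\kappa=1/(c_0B\log L)$, where $c_0$ is a sufficiently large constant.

\begin{algorithm}[H]
\caption{Rounding Rule for Common Intervals}\label{alg:common}
\begin{algorithmic}[1]
\State Draw a mode in $\{1,2\}$, $\alpha\in[1,2]$ and $\beta\in\ZZ_Q$, uniformly and independently
\State $s\gets1$ in mode 1, and $s\gets\lceil P^{1/(m-1)}\rceil$ in mode 2
\State Draw an independent uniform $U_\mu\in\{1,\dots,s\}$ for each heavy machine $\mu$
\For{each candidate $n$ with $m_n=m$ (in mode 1) or $m_n<m$ (in mode 2)}
\State Toss a coin with success probability $\kappa\,s^{m_n-m+1}$
\State Select $n$ if the coin succeeds and, for some $i\in\{1,\dots,s\}$, $\band(n)\equiv\beta+i\pmod Q$ and $U_\mu=i$ for all heavy machines $\mu$ of $n$
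\State Retain $n$ if it is selected, passes the light test, and overlaps no earlier selected candidate of its strip on a heavy machine
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:comup}
Under (A1)--(A4), the common-interval variant has a feasible randomized online algorithm with competitive ratio
\[
O\big(L(\epsilon L)^{1-1/(m-1)}(\log L)^{m+1}\big).
\]
\end{theorem}

We prove Theorem~\ref{thm:comup} through two lemmas.

\begin{lemma}\label{lem:comfeas}
Algorithm~\ref{alg:common} is a rounding rule.
\end{lemma}

\begin{lemma}\label{lem:strip}
Fix a candidate $n$ and one of its heavy machines. In expectation over $\alpha$, only $O(B\log L)$ earlier candidates on this machine overlap $n$ and lie in its strip.
\end{lemma}

\sproofof{Lemma~\ref{lem:comfeas}}
The light test takes care of the light machines. On a heavy machine $\mu$, the quantity $\log|I_n|+\alpha\log v_n$ varies by at most $\log D+2(L+1)\le4L$, by Lemma~\ref{lem:price}(a). So the bands on $\mu$ differ by less than $4P+1\le Q$. The selected candidates on $\mu$ have bands congruent to $\beta+U_\mu$. They therefore lie in one band, which consists of $B$ strips. Retained candidates of the same strip are disjoint on $\mu$, and each has size $1/B$. \qed

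\sproofof{Lemma~\ref{lem:strip}}
If $x$ lies in the strip of $n$, then
\begin{equation}\label{eq:strip}
\Big|\log\frac{|I_x|}{|I_n|}+\alpha\log\frac{v_x}{v_n}\Big|<1 .
\end{equation}
If also $I_x\subseteq I_n$, this gives $v_x>v_n/2$. By Lemma~\ref{lem:price}(b), fewer than $2B$ earlier candidates are of this kind. Every other candidate that overlaps $n$ contains an end cell of $I_n$. Fix an end cell $t$, and for $x$ containing $t$ put
\[
\Delta_x=\max\Big\{\Big|\log\frac{|I_x|}{|I_n|}\Big|,\ \Big|\log\frac{v_x}{v_n}\Big|\Big\}\le L+2 .
\]

First, \eqref{eq:strip} has probability at most $6/(1+\Delta_x)$. This is trivial for $\Delta_x\le5$. For $\Delta_x>5$, \eqref{eq:strip} can hold only if $|\log(v_x/v_n)|\ge(\Delta_x-1)/2$. It then confines $\alpha$ to an interval of length at most $4/(\Delta_x-1)\le6/(1+\Delta_x)$.

Second, we count the candidates $x$ containing $t$ with $\Delta_x\le\Delta$. Each of them contains one of the two intervals of $\lceil2^{-\Delta-1}|I_n|\rceil$ cells that have $t$ as an end. Let $E$ be one of these intervals. The first such $x$ that contains $E$ leaves
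\[
p(E)\ge\frac{|E|\,v_x}{Z|I_x|}\ge\frac{2^{-3\Delta-1}v_n}Z .
\]
Lemma~\ref{lem:price}(c) with $V=2^\Delta v_n$ shows that the count is $O(B(\Delta+\log L))$.

Group the candidates by the smallest $\Delta\in\{1,2,4,\dots\}$ with $\Delta_x\le\Delta$. There are $O(\log L)$ groups, and each contributes $O(B(\Delta+\log L)/\Delta)$ to the expectation. The sum is $O(B\log L)$. \qed

\sproofof{Theorem~\ref{thm:comup}}
Fix a candidate $n$ and condition on the mode that handles it. Since $s\le Q$, for every value of $\alpha$ the probability that $n$ is selected equals
\[
\frac sQ\cdot s^{-m_n}\cdot\kappa s^{m_n-m+1}=\frac{\kappa}{Qs^{m-2}}
=\Omega\Big(\frac1{L\,P^{1-1/(m-1)}\log L}\Big).
\]
In particular, $\alpha$ remains uniform when we condition on the selection of $n$. The coins of the other candidates remain independent of $\alpha$, and each succeeds with probability at most $\kappa$. By Lemma~\ref{lem:strip}, the overlap test fails with probability $O(\kappa B\log L)$, which is at most $1/8$ for large $c_0$.

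The light test matters only in mode 2. Condition on $\alpha$ and $\beta$. Each candidate is then selected with probability at most $\kappa s^{1-m}\le\kappa/P\le1/(24L)$. It reads its coin and the variables $U_\mu$ of its heavy machines. If a candidate contains cell $t$ on a light machine and reads $U_\mu$, then it contains $t$ on $\mu$ too, because its intervals are equal. By Lemma~\ref{lem:price}(d), at most $3LB\le3L^2$ candidates do so. Lemma~\ref{lem:light} therefore applies.

Thus a selected candidate is retained with probability at least $3/4$. Lemma~\ref{lem:comfeas} and Theorem~\ref{thm:pd} give the result. \qed

\subsection{Lower Bound}

\begin{theorem}\label{thm:comlow}
Under (A1)--(A4), every randomized online algorithm for the common-interval variant has competitive ratio
\[
\Omega\big(L(\epsilon L)^{1-1/(m-1)}/\log(1+\epsilon L)\big).
\]
This holds for one knapsack with at most $R$ dimensions of equal capacity.
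\end{theorem}

We construct a random input that does not depend on the algorithm. All its requests arrive before the first slot. Put
\[
C=\lceil1/\epsilon\rceil,\quad h=\lfloor L/3\rfloor,\quad b=\lceil h/C\rceil+1,\quad
J=\Big\lfloor\frac L{3\log(2b)}\Big\rfloor,\quad\eta=1-\frac1{m-1}.
\]
There are $2^h$ \emph{core} dimensions and $m-1$ families of $A=h2^h$ \emph{access} dimensions each. All have capacity $C$. The $b^J$ time slots are the leaves, in order, of a complete $b$-ary tree. We identify a node with its interval of slots. A node of level $j\in\{1,\dots,J+1\}$ has $b^{j-1}$ slots. A \emph{bundle} consists of $C$ identical requests.

In stage $j=1,\dots,J$, the nodes $u$ of level $j$ receive one \emph{batch} each, in turn. A batch consists of $A$ bundles of requests with interval $u$ and reward $(2b)^j$. It is generated with fresh randomness as follows.
\begin{itemize}
\item For each family, an independent uniform bijection matches the bundles to the access dimensions. A request has weight $1$ in each of its $m-1$ access dimensions.
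\item The cores are put in a hidden uniformly random order, and the first $2^{h-r}$ are called $r$-\emph{live}. In round $r=0,\dots,h-1$, each $r$-live core receives $2^r$ bundles, presented in order of core index. Their requests have weight $2^{-r}$ in that core.
\end{itemize}
Each round has $2^h$ bundles. Take from round $r$ the bundles whose core is not $(r+1)$-live. This is half of each round, and it puts weight at most $C$ on every dimension. So half of the requests of a stage form a feasible solution.

\begin{lemma}\label{lem:stages}
Consider a random input with stages $1,\dots,J$, and a constant $V>0$. Suppose that the requests of stage $j$ have equal rewards with sum $2^jV$, and that half of them form a feasible solution. If a $c$-competitive algorithm accepts a fraction $f_j$ of stage $j$, then $c\ge J/(4\sum_j\E f_j)$.
\end{lemma}

\begin{lemma}\label{lem:core}
Given the history before a batch, an online algorithm accepts at most $AC/h$ requests of the batch in expectation.
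\end{lemma}

\begin{lemma}\label{lem:access}
On the input above, every online algorithm satisfies $\sum_j\E f_j\le m\,(C/h)^{\eta}$.
\end{lemma}

\sproofof{Lemma~\ref{lem:stages}}
The input could end after stage $j$, so $\sum_{i\le j}2^i\,\E f_i\ge2^j/(2c)$. Divide by $2^j$ and sum over $j$. Each $\E f_i$ receives a coefficient smaller than $2$. \qed

\sproofof{Lemma~\ref{lem:core}}
Fix the random bits of the algorithm. Let $z_r(e)$ be the weight accepted on core $e$ in round $r$, and let $e^*$ be the first core of the hidden order. Given everything revealed up to the end of round $r$, the core $e^*$ is uniform among the $r$-live cores. Hence the expected number of accepted requests is
\[
\sum_r2^r\,\E\sum_ez_r(e)=\sum_r2^r2^{h-r}\,\E z_r(e^*)\le2^hC=AC/h,
\]
where the inequality is the capacity constraint of $e^*$. \qed

\sproofof{Lemma~\ref{lem:access}}
For an access dimension $e$ and a node $u$, let $H(e,u)\in\{0,\dots,C\}$ be the largest accepted weight in $e$ over the slots of $u$. Let $u^+$ be the parent of $u$. Just before the batch of $u$, call $H(e,u^+)-H(e,u)$ the \emph{room} of $e$. Let $\delta(u)$ be the mean room over all access dimensions.

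Suppose that $z$ requests of a bundle are accepted, and let $r$ be the least room among its access dimensions. Call $\min\{z,r\}$ of these requests \emph{free} and the others \emph{paid}. In a dimension $e$ with room $r$, the value $H(e,u^+)$ rises by the number of paid requests.

Rooms are non-negative integers, so $r$ is at most the product of the $m-1$ rooms. The bijections are independent, so the expectation of this product is the product of the mean rooms of the families. By the inequality of arithmetic and geometric means, it is at most $\delta(u)^{m-1}$. Together with Lemma~\ref{lem:core}, this bounds the conditional expectation of the number of free requests in the batch, divided by $A$, by
\begin{equation}\label{eq:free}
\min\{C/h,\ \delta(u)^{m-1}\}\le(C/h)^\eta\,\delta(u).
\end{equation}

Let $\Phi_j$ be the mean of $H(e,u)$ over the access dimensions and the nodes of level $j$ at the start of stage $j$. Take $\Phi_{J+1}$ at the end of the input. Since $H$ never decreases, the mean of $\delta(u)$ over stage $j$ is at most $\Phi_{j+1}-\Phi_j$. The total rise of $H(e,u^+)$ during the stage is at most its final value minus the initial value of $H(e,u)$, for every child $u$ of $u^+$. So its mean over $e$ and $u^+$ is also at most $\Phi_{j+1}-\Phi_j$. Each parent accounts for $bA$ bundles and $(m-1)A$ pairs $(e,u^+)$. Hence stage $j$ has at most $(m-1)(\Phi_{j+1}-\Phi_j)/b$ paid requests per bundle.

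Adding \eqref{eq:free} and using $1/b\le(C/h)^\eta$, we obtain
\[
C\,\E f_j\le m\,(C/h)^\eta\,\E[\Phi_{j+1}-\Phi_j].
\]
The sum over $j$ telescopes, and $0\le\Phi_j\le C$. \qed

\sproofof{Theorem~\ref{thm:comlow}}
Each request uses $m$ dimensions, with weights at most $1\le\epsilon C$. The fluctuations of densities, demands and durations are at most $2^J$, $m2^h$ and $b^J$. Their product is $m2^h(2b)^J\le R$. The number of dimensions is at most $mh2^h\le R$. Stage $j$ has total reward $2^jACb^{J+1}$. By Lemmas~\ref{lem:stages} and~\ref{lem:access}, the ratio is at least $J(h/C)^\eta/(4m)$. Finally, $h/C=\Theta(\epsilon L)$ and $J=\Omega(L/\log(1+\epsilon L))$. \qed

\section{The Separate-Interval Variant}\label{sec:separate}

\subsection{Online Algorithm}

A candidate now has unrelated lengths on its machines, so it has no single strip. Instead, we make earlier candidates leave random gaps in time for the later ones that may cover them.

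Let $\Gamma=O(L)$ be the smallest power of $2$ with $2^\Gamma\ge8D$. We use two \emph{grids}, with shifts $z=0$ and $z=\sum_{0\le2i<\Gamma}4^i$. The \emph{nodes} of level $\ell\in\{0,\dots,\Gamma\}$ of a grid are the intervals of cells $z+[i2^\ell,(i+1)2^\ell)$, $i\in\ZZ$. For $\ell\ge2$, the second shift modulo $2^\ell$ lies in $[2^\ell/4,3\cdot2^\ell/4)$. So the boundaries of level $\ell$ of the two grids are at least $2^\ell/4$ apart. Taking the least $\ell$ with $2^\ell\ge4|I_n|$, we see that $I_n$ lies in a node of level $\ell$ of at least one grid. Fix such a node and call it the \emph{hull} of $n$ on this machine. It has fewer than $8|I_n|$ cells.

Put $s=\lceil P^{1/(m+2)}+\log L\rceil$, and call $\lfloor(\log v_n)/s\rfloor$ the \emph{window} of $n$. A \emph{group} consists of the candidates on one heavy machine that have the same window and whose hulls belong to the same grid. Rewards within a group differ by a factor smaller than $2^s$.

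Lemma~\ref{lem:labels} below gives each member $n$ of a group a \emph{label} $\lambda(n)$ and a set $\mathcal V(n)$ of at most $F=O(s\log L)$ labels. Each label is given to at most $W=O(Bs^2)$ members. Different groups use different labels, so a candidate has $m_n$ labels in all. Define
\[
Q=\Big\lceil\frac2B\Big(\frac{L+1}s+2\Big)\Big\rceil,\qquad q=\frac1{8mF},\qquad
\pi=\min\Big\{\frac{q^m}{8mW},\ \frac1{288\,mL\log L}\Big\}.
\]

\begin{algorithm}[H]
\caption{Rounding Rule for Separate Intervals}\label{alg:separate}
\begin{algorithmic}[1]
\State Draw $\beta\in\ZZ_Q$, and a grid for each heavy machine, uniformly and independently
\State Declare each label \emph{open} with probability $q$, independently
\For{each candidate $n$}
\State Call $n$ \emph{active} if its window is congruent to $\beta$ modulo $Q$ and its hulls on heavy machines belong to the drawn grids
\State Toss a coin with success probability $\pi q^{-m_n}$
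\State Select $n$ if it is active, its labels are open and the coin succeeds
\State Retain $n$ if it is selected and passes the light test and (T1)--(T3)
\EndFor
\end{algorithmic}
\end{algorithm}

The following tests are applied in each group of $n$.

\textbf{(T1)} No label in $\mathcal V(n)\setminus\{\lambda(n)\}$ is open.

\textbf{(T2)} No earlier selected member has the label $\lambda(n)$.

\textbf{(T3)} List the earlier members that contain $t_n$ as $x_1,x_2,\dots$, in non-increasing order of last cell, breaking ties by arrival. Then $\sum_{i:\,x_i\text{ selected}}1/i\le1/(12L)$.

\begin{theorem}\label{thm:sepup}
Under (A1)--(A4), the separate-interval variant has a feasible randomized online algorithm with competitive ratio
\[
O\big(L(\epsilon L)^{1-1/(m+2)}(\log L)^{3m+2}\big).
\]
\end{theorem}

The proof uses three lemmas. Put $G=8ZB2^s$, so that $\log G=O(s)$.

\begin{lemma}\label{lem:counts}
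The following hold in every group.

(a) Fewer than $G$ members earlier than $n$ are anchored in the hull of $n$.

(b) Let $E$ be a node, and let $x$ be the first member anchored in $E$. Only $O(Bs)$ later members $n$ meet $E$ and have $|I_n|>|E|/4$.
\end{lemma}

\begin{lemma}\label{lem:labels}
In every group, $\lambda(n)$ and $\mathcal V(n)$ can be chosen deterministically on the arrival of $n$ so that the following hold.

(a) $|\mathcal V(n)|\le F=O(s\log L)$.

(b) Each label is given to at most $W=O(Bs^2)$ members.

(c) If $x$ is earlier than $n$ and $t_x\in I_n$, then $\lambda(n)\in\mathcal V(x)$.
\end{lemma}

\begin{lemma}\label{lem:sepfeas}
Algorithm~\ref{alg:separate} is a rounding rule.
\end{lemma}

\sproofof{Lemma~\ref{lem:counts}}
(a) The hull has fewer than $8|I_n|\le8D$ cells. So an earlier member $x$ anchored in it has added more than $v_x/(8Z)>2^{-s}v_n/(8Z)$ to $p(I_n)$ through the kernel. By Lemma~\ref{lem:price}(b), $p(I_n)<Bv_n$.

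(b) We may assume $|E|<4D$, since otherwise there is no such member. Call the nodes with $\tau=\lceil|E|/8\rceil$ cells \emph{tiles}. At most $10$ tiles lie in $E$ or next to it. A member $n$ as in the statement has $|I_n|\ge2\tau-1$. So it contains $2\tau-1$ consecutive cells that meet $E$, and these contain one of those tiles. Every cell $t$ of such a tile has $1+|t-t_x|\le|E|+\tau\le\min\{9\tau,8D\}$. Hence $x$ leaves a price of at least $v_x/(9Z)$ on the tile. Apply Lemma~\ref{lem:price}(c) to each tile with $V=2^sv_x$. \qed

\sproofof{Lemma~\ref{lem:labels}}
For $r\in\{0,\dots,\log\Gamma\}$, a \emph{block of order} $r$ is a pair $(A,r)$, where $A$ is a node of the group's grid whose level is a positive multiple of $2^r$. Its \emph{exits} are the descendants of $A$ that lie $2^r$ levels below $A$. A member $x$ \emph{passes} the block if $t_x\in A$. The blocks of one order passed by $x$ cut the path from level $\Gamma$ down to $t_x$ into consecutive pieces. For $r\ge1$, each piece of order $r$ consists of two pieces of order $r-1$. We call their blocks the two \emph{halves} for $x$.

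Let $c_x(A)$ be the number of members up to and including $x$ that are anchored in $A$. Suppose that $x$ passes $(A,r)$, that $E$ is the exit containing $t_x$, and that $c_x(E)\le G$. If $c_x(E)\le\frac23c_x(A)$, we say that the block is \emph{split} for $x$. Otherwise we say that $x$ \emph{marks} the exit $E$ of this block.

Let $\mathcal V(x)$ consist of the block of order $\log\Gamma$ passed by $x$, together with both halves of every block of positive order that is split for $x$. Going up from $t_x$, the count $c_x$ is at least $1$, never decreases, and grows by a factor of at least $3/2$ across each split block. So at most $1+\log_{3/2}G$ blocks of each order are split for $x$. This proves (a).

To define $\lambda(n)$, let $X$ be the set of earlier members anchored in $I_n$. If $X$ is empty, give $n$ a new private label. Otherwise let $\ell$ be the level of the hull of $n$. Let $b_r$ be the block of order $r$ whose node has level $2^r\lceil\ell/2^r\rceil$ and contains the hull. Its exits lie below level $\ell$. Thus, for $x\in X$, the exit $E$ of $b_r$ containing $t_x$ is a proper descendant of the hull. It follows that $|E|<4|I_n|$ and, by Lemma~\ref{lem:counts}(a), that $c_x(E)\le G$. So either $b_r$ is split for $x$, or $x$ marks $E$.

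Let $r$ be the largest order such that some $x\in X$ marks an exit of $b_r$, and let $r=0$ if there is none. Set $\lambda(n)=b_r$. If $r=\log\Gamma$, then (c) is immediate. Otherwise $b_{r+1}$ is split for every $x\in X$, and $b_r$ is one of its halves for $x$. This proves (c).

For (b), fix a block. When $x$ marks its exit $E$, we have $c_x(E)>2c_x(E')$ for every other exit $E'$. Hence the counts at which successive exits are first marked more than double, and they lie in $[1,G]$. So at most $1+\log G$ exits of the block are ever marked. A member $n$ with this label meets an exit $E$ that contains an earlier anchor and has $|E|<4|I_n|$. This exit can be taken to be marked unless the order is $0$, in which case there are only two exits. By Lemma~\ref{lem:counts}(b), the label is given to $O(Bs\log G)=O(Bs^2)$ members. \qed

\sproofof{Lemma~\ref{lem:sepfeas}}
Only heavy machines need attention. Fix a group and a cell $t$. Let $z$ be the number of members containing $t$, and let $n$ be the last retained one. Suppose that an earlier retained member $x$ had $t_x\in I_n$. Then $\lambda(n)$ would be an open label in $\mathcal V(x)$, by Lemma~\ref{lem:labels}(c). Test (T1) for $x$ would give $\lambda(x)=\lambda(n)$, contradicting (T2) for $n$.

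So all other retained members containing $t$ start before $t_n$, and they appear in the list of (T3) for $n$. The members of that list which contain $t$ form a prefix of length at most $z$. By (T3), at most $z/(12L)$ of them are selected. Thus the group has at most $1+z/(12L)$ retained members at $t$.

By Lemma~\ref{lem:price}(a), the windows on a machine lie among at most $(L+1)/s+2$ consecutive integers. So at most $\lceil B/2\rceil$ of its groups contain active candidates. By Lemma~\ref{lem:price}(d), the numbers $z$ of these groups sum to at most $3LB$. The number of retained candidates at $t$ is therefore at most $\lceil B/2\rceil+B/4$. It is an integer and $B$ is a power of $2$, so it is at most $B$. \qed

\sproofof{Theorem~\ref{thm:sepup}}
A candidate $n$ is active with probability at least $2^{-m}/Q$. Fix $\beta$ and the grids so that it is active. Every active candidate is then selected with probability $\pi$. Condition on the selection of $n$.

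Test (T1) fails in some group with probability at most $mFq=1/8$. At most $mW$ other candidates share a label with $n$, and each of their coins succeeds with probability at most $1/(8mW)$. So (T2) fails with probability at most $1/8$.

If (T2) holds in all groups, only candidates sharing no label with $n$ contribute to the sums in (T3). Each of them is still selected with probability at most $\pi$. A list has at most $3L^2$ entries, so their expected contribution to one sum is at most $3\pi\log L$. By Markov's inequality, the probability that (T2) holds and (T3) fails is at most $36m\pi L\log L\le1/8$.

Lemma~\ref{lem:light} applies to the labels and coins, since $W\le3L^2$ and $\pi\le1/(24L)$. So the light test fails with probability at most $1/8$. Altogether, $n$ is retained with probability at least $2^{-m-1}\pi/Q$.

We have $Q=O(1+P/s)=O(P^{1-1/(m+2)})$ and $Bs^{m+2}=O(L(\log L)^{m+2})$. Hence
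\[
1/\pi=O\big(Bs^{m+2}(\log L)^m+L\log L\big)=O\big(L(\log L)^{2m+2}\big).
\]
Lemma~\ref{lem:sepfeas} and Theorem~\ref{thm:pd} give the result. \qed

\subsection{Lower Bound}

\begin{theorem}\label{thm:seplow}
Under (A1)--(A4), every randomized online algorithm for the separate-interval variant has competitive ratio
\[
\Omega\big(L(\epsilon L)^{1-1/m}/\log L\big).
\]
This holds for one knapsack with $m$ dimensions of capacity $C=\lceil1/\epsilon\rceil$ and unit weights.
\end{theorem}

The gain over Theorem~\ref{thm:comlow} comes from hiding the length of the next requests, so that the algorithm does not know how large a gap to leave. Put $g=\lfloor(L/(8C))^{1/m}\rfloor$, and assume for now that $g\ge1$. Let
\[
h=Cg^m,\qquad b=2h,\qquad J=\Big\lfloor\frac L{2g\log L}\Big\rfloor .
\]
In dimensions $1,\dots,m-1$ we use a complete $b$-ary tree over $b^{Jg}$ slots. Here a node of level $\ell\in\{0,\dots,Jg\}$ has $b^\ell$ slots. As before, a bundle consists of $C$ identical requests, and all requests arrive before the first slot.

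The input has phases $j=0,\dots,J-1$, and phase $j$ consists of the stages $jg+1,\dots,jg+g$. At the start of phase $j$, draw a level $\ell_j$ uniformly from $\{jg,\dots,jg+g-1\}$. For each node $u$ of level $\ell_j+1$ and each dimension $e<m$, draw an independent uniform bijection from the \emph{positions} $1,\dots,b$ to the children of $u$. These bijections stay fixed during the phase.

In each stage $\sigma$ of the phase, each such $u$ receives a \emph{gadget} with one bundle per position. A request has reward $2^\sigma b^{\ell_j}$. In dimension $e<m$ it asks for the child matched to its position. In dimension $m$, the gadget starts with a private interval of $2^h$ slots as its current interval. In round $r=1,\dots,h$, the bundles at positions $2r-1$ and $2r$ arrive and ask for the two halves of the current interval. After they have been answered, a fair coin makes one half the new current interval, and the bundle that asked for it is called \emph{bad}.

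The bad bundles of a gadget share a slot in dimension $m$. The other bundles make up half of the stage and form a feasible solution.

\begin{lemma}\label{lem:seplow}
If an online algorithm accepts a fraction $f_\sigma$ of stage $\sigma$, then $\sum_\sigma\E f_\sigma\le m\,g^{1-m}$.
\end{lemma}

\sproofof{Lemma~\ref{lem:seplow}}
Fix the random bits of the algorithm, and define $H(e,u)$ for $e<m$ as in the proof of Lemma~\ref{lem:access}. Condition on the history before phase $j$ and on $\ell_j$, and fix a node $u$ of level $\ell_j+1$. The room of a child $u'$ in dimension $e$ is $H(e,u)-H(e,u')$ at the start of the phase. Let $\delta(u)$ be the mean room over the children and the dimensions $e<m$.

Call a round of a gadget of $u$ \emph{late} if, once it has been answered, some $H(e,u)$ exceeds its value at the start of the phase. Call it \emph{early} otherwise. Say that $u$ is \emph{raised} if it has a late round. Whether a round is late is determined before its coin is tossed. So, for early and late rounds separately, the expected number of accepted requests is twice the expected number of accepted bad requests.

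The $g$ gadgets of $u$ admit at most $gC$ bad requests in all, and $2gC=b\,g^{1-m}$. Hence the late rounds contribute at most $b\,g^{1-m}\Pr[u\text{ is raised}]$ accepted requests in expectation. The early rounds contribute at most $b\,g^{1-m}$.

The early rounds come before the late ones. So the number of requests they accept at one position, over the whole phase, is at most the least room of the $m-1$ children matched to that position. As in the proof of Lemma~\ref{lem:access}, this has expectation at most $\delta(u)^{m-1}$. The early rounds therefore contribute at most
\[
b\min\{g^{1-m},\ \delta(u)^{m-1}\}\le b\,g^{2-m}\delta(u).
\]

Let $\Phi_j(\ell)\in[0,C]$ be the mean of $H$ over the dimensions $e<m$ and the nodes of level $\ell$ at the start of phase $j$. Take $\Phi_J$ at the end of the input. This quantity is non-decreasing in both $j$ and $\ell$. Put
\[
\Delta_j=\Phi_{j+1}(jg+g)-\Phi_j(jg),\qquad\text{so that}\quad\sum_j\Delta_j\le C .
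\]
The mean of $\delta(u)$ over $u$ is $\Phi_j(\ell_j+1)-\Phi_j(\ell_j)$. Since $\ell_j$ is uniform and independent of the past, its expectation is
\[
\E[\Phi_j(jg+g)-\Phi_j(jg)]/g\le\E\Delta_j/g .
\]
Since $H$ is an integer, the fraction of raised nodes is at most
\[
(m-1)\big(\Phi_{j+1}(\ell_j+1)-\Phi_j(\ell_j+1)\big)\le(m-1)\Delta_j .
\]
Each gadget has $bC$ requests. Combining the bounds for early and late rounds gives
\[
C\sum_{\sigma=jg+1}^{jg+g}\E f_\sigma\le g^{2-m}\,\frac{\E\Delta_j}g+(m-1)\,g^{1-m}\,\E\Delta_j=m\,g^{1-m}\,\E\Delta_j .
\]
Summing over $j$ proves the lemma. \qed

\sproofof{Theorem~\ref{thm:seplow}}
Suppose that $g\ge1$. The total duration of a request of phase $j$ lies between $b^{\ell_j}$ and $m2^hb^{\ell_j}$. So the fluctuations of densities, demands and durations are at most $m2^{h+Jg}$, $m$ and $2^hb^{Jg}$. Since $h\le L/8$ and $2b\le L$, their product is
\[
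m^24^h(2b)^{Jg}\le m^22^{3L/4}\le R .
\]
Stage $\sigma$ has total reward $2^\sigma Cb^{Jg}$. Since $g\le\sqrt L$, there are $Jg=\Theta(L/\log L)$ stages. By Lemmas~\ref{lem:stages} and~\ref{lem:seplow}, the ratio is at least $Jg\cdot g^{m-1}/(4m)$. As $g=\Theta((\epsilon L)^{1/m})$, this is the claimed bound.

If $g=0$, then $\epsilon L<16$, and a bound of $\Omega(L)$ suffices. In stage $j=1,\dots,\lfloor L/2\rfloor$, present $2C$ unit-weight requests with reward $2^j$ for one fixed slot of one fixed dimension. Then $\sum_jf_j\le1/2$, and Lemma~\ref{lem:stages} applies. \qed

\end{document}
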